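# Meta-Learning Hypothesis Spaces without Base Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence bands for kernelized bandits and related problems require a kernel that fits the unknown function. Kassraie, Rothfuss and Krause (2022) showed that such a kernel can be meta-learned from offline tasks. They assume that the true kernel is a sparse combination of finitely many known, finite-dimensional base kernels, each carrying a detectable signal. We show that none of this structure is needed. For an arbitrary unknown kernel with information gain $\gamma_T$, a greedy procedure (Meta-Hull) learns a hypothesis set that misses only $O(\gamma_T)$ tasks in any sequence. Its confidence bands are any-time valid. Up to a horizon $T$ that grows with the meta-data, they are within a constant factor of the oracle bands at every input, apart from a vanishing additive term. A refinement matches the oracle's confidence multiplier and regret bound with leading constant one, and a second variant needs only two samples per task. Lower bounds show that the number of tasks used by Meta-Hull is optimal, as is the additive term on a fixed finite domain, up to logarithms.

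## 1. Introduction

Optimistic and safe exploration rely on intervals that contain the unknown function at all inputs and all times. The standard construction needs a kernel whose reproducing kernel Hilbert space (RKHS) contains that function. A kernel that is too small makes the intervals invalid, and one that is too large makes them uninformative.

Kassraie et al. (2022) proposed to learn the kernel from $m$ earlier tasks with $n$ samples each. Their Theorem 4.3 states that the RKHS found by their method, Meta-KeL, contains the true one with almost no increase in norm. Their Theorem 5.1 turns this into any-time valid bands whose multiplier approaches that of an oracle knowing the true kernel $k^*$.

These results have three limitations.

1. The kernel must be a sparse combination of $p<\infty$ known, finite-dimensional base kernels. The authors leave $p\to\infty$ and infinite-dimensional base kernels open.
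2. The meta-data must satisfy a beta-min condition and a restricted eigenvalue condition.
3. The width of a band is a multiplier times a posterior standard deviation, and only the multiplier is compared with the oracle's.

We address all three by not trying to identify $k^*$. Instead, we build a kernel from a few of the tasks themselves. Any average of outer products of tasks is dominated by $k^*$, so it has smaller posterior variance. The cost is that new tasks have a larger norm under this kernel. Our main lemma shows that the norm need only be of order $\sqrt{\gamma_T}$, a term the oracle's multiplier already contains.

**Contributions.**

- For an arbitrary kernel, Meta-Hull covers all but $O(\gamma_T)$ tasks of any sequence (Theorem 4.1). Its bands compete with the oracle's pointwise (Theorem 5.1).
- A convex refinement preserves the oracle's norm bound, and its information gain up to a factor $1+o(1)$ (Theorem 4.2). GP-UCB then satisfies the oracle's regret bound with leading constant one (Corollary 5.2).
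- With random inputs, two samples per task suffice (Theorem 4.4).
- Without a beta-min condition, both the exceptional tasks and the additive term are unavoidable, and we give matching lower bounds for them (Theorem 6.1). With that condition, coverage of every function is retained (Proposition 4.3).

## 2. Related Work

The closest work is Kassraie et al. (2022) and its sequel, Schur et al. (2023), which recovers the active base kernels exactly under conditions of the same type. Kassraie et al. (2023) select online among finitely many feature maps. Sharp signal thresholds for selecting groups of features are given by Wahl (2014) and Butucea et al. (2023). All of these use a finite dictionary, and the recovery results need a minimum signal.

Cella et al. (2022) meta-learn a low-rank linear representation for contextual bandits. Wang et al. (2018) use the empirical covariance of offline tasks as a kernel, assuming that the tasks are drawn from a Gaussian process. Flynn and Reeb (2024) and Hu and Simchi-Levi (2026) study the width of sequential bands when the kernel is known. We are not aware of an earlier meta-learned band that competes pointwise with the oracle for an arbitrary kernel.

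We borrow several ideas.

- Storing a task only when earlier tasks fail to represent it goes back to Balcan et al. (2015).
- Representations with coefficients in the Euclidean unit ball are volumetric spanners (Hazan and Karnin, 2016). Woodruff and Yasuda (2022) construct them online in finite dimension.
- Our counting argument is related to bounds on eluder dimension by information gain (Huang et al., 2021).
- The enlargement of bands under misspecification follows Bogunovic and Krause (2021).
- The refinement uses the scenario argument of Calafiore and Campi (2005).
- Estimating second moments from products of distinct observations is standard in functional data analysis (Yao et al., 2005).

The new ingredient is a spanner bound in the supremum norm, for an infinite-dimensional geometry unknown to the algorithm, at the scale that the oracle's band can absorb.

## 3. Problem Statement

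An agent observes $y_t=f(x_t)+\varepsilon_t$ on a compact domain $\mathcal X$. Each input may depend on the past, and the noise is i.i.d., centered and $1$-sub-Gaussian. The function $f$ lies in the unit ball $\mathbb B(k^*)$ of the RKHS of an unknown continuous kernel with $k^*(x,x)\le B^2$, where $B\ge1$. Other noise levels and norm bounds reduce to this case by rescaling the observations and the kernel. Throughout, $\delta\in(0,1/2]$, and $C$ is an absolute constant that may change between occurrences.

For a kernel $k$, let $K_t$ be its matrix on $x_1,\dots,x_t$, and let $k_t(x)=(k(x,x_i))_{i\le t}$. Define
$$
\mu_t(k;x)=k_t(x)^\top(K_t+I)^{-1}y_{1:t},\qquad
\sigma_t^2(k;x)=k(x,x)-k_t(x)^\top(K_t+I)^{-1}k_t(x),
$$
$$
\gamma_T(k)=\sup_{x_1,\dots,x_T}\log\det(I+K_T),\qquad
\nu_T(k)=1+\sqrt{\gamma_T(k)+2\log(1/\delta)} .
$$
Thus $\gamma_T$ is twice the usual maximum information gain. We abbreviate $\Gamma_T=1+\gamma_T(k^*)$ and $\nu_T=\nu_T(k^*)$. Our benchmark is the standard oracle band for horizon $T$ (Abbasi-Yadkori, 2012; Chowdhury and Gopalan, 2017),
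$$
\mu_t(k^*;x)\pm\nu_T\,\sigma_t(k^*;x),\qquad t\le T. \tag{1}
$$

The meta-data consist of $n$ noisy evaluations of each of $f_1,\dots,f_m\in\mathbb B(k^*)$. We say that the *tasks are i.i.d.* if the tasks together with their data are i.i.d., and $f$ is an independent copy of $f_1$. Our basic guarantee does not need this.

**Assumptions.** We assume no structure on $k^*$. We only ask that the offline data be informative about the offline tasks.

**Assumption 3.1** (Pilots of precision $T$). The data of task $\ell$ yield a bounded function $g_\ell$ such that $\|g_\ell-f_\ell\|_\infty\le T^{-1/2}$ with probability at least $1-\delta/(m+1)$.

We call a pilot *accurate* when this inequality holds.

The *dictionary model* of Kassraie et al. (2022) has $k^*=\sum_{j\le p}\eta_jk_j$ with at most $s$ nonzero weights. The kernels $k_j(x,x')=\phi_j(x)^\top\phi_j(x')$ are known, and $\|\phi_j(x)\|\le1$. Each task can be written as
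$$
f_\ell=\sum_{j:\eta_j>0}\phi_j^\top b_{\ell j},\qquad \sum_{j:\eta_j>0}\|b_{\ell j}\|^2/\eta_j\le1 .
$$
Let $\Phi_\ell$ be the matrix of the features $\phi_j$ at the inputs of task $\ell$. Their restricted eigenvalue condition with constant $\kappa$, applied to vectors supported on one task, gives
$$
\|\Phi_\ell u\|^2\ge n\kappa_0^2\|u_J\|^2
\quad\text{whenever } |J|\le s \text{ and } \sum_{j\notin J}\|u_j\|\le3\sum_{j\in J}\|u_j\|, \tag{2}
$$
where $\kappa_0^2=m\kappa^2$.

**Proposition 3.2** (Existence of pilots). *Assumption 3.1 holds in each of the following cases.*

*(a) The dictionary model and (2) hold, and $n\ge CTs^2\kappa_0^{-4}\log(2mp/\delta)$. The offline inputs may be chosen adaptively.*

*(b) The domain is partitioned into $A$ known cells, on each of which every member of $\mathbb B(k^*)$ oscillates by at most $T^{-1/2}/2$. Each task has at least $8T\log(2A(m+1)/\delta)$ fixed inputs per cell.*

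Case (a) is the setting of Meta-KeL with the beta-min condition removed. Case (b) needs only a known modulus of continuity, because
$$
|f(x)-f(x')|^2\le k^*(x,x)-2k^*(x,x')+k^*(x',x')\qquad\text{for } f\in\mathbb B(k^*).
$$
It therefore covers every mixture $k^*=\int k_\omega\,d\eta(\omega)$ of equicontinuous base kernels, for any probability measure $\eta$. The base kernels may be uncountably many, infinite-dimensional and linearly dependent, and all of them may be active.

## 4. Meta-learning the Hypothesis Space (Meta-Hull)

Our hypothesis sets are RKHS balls with a small uniform margin:
$$
\mathcal F(k,R,\zeta)=\{f:\ \|f-h\|_\infty\le\zeta\ \text{ for some } h \text{ with } \|h\|_k\le R\}.
$$
We write $k\preceq k'$ if $k'-k$ is positive semidefinite. We write $k\preceq_\rho k'$ if $k\preceq k'+E$ for a symmetric function $E$ with $\sup|E|\le\rho$.

Meta-Hull starts from $S=\emptyset$ and reads the pilots in order. It *accepts* $g_\ell$ if
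$$
\min_{\|c\|_2\le1}\Big\|g_\ell-\sum_{i\in S}c_ig_i\Big\|_\infty\le3\sqrt{\frac{|S|+1}{T}}, \tag{3}
$$
and otherwise adds $\ell$ to $S$. With $N=|S|$, its current output is
$$
\hat k(x,x')=\frac1{N+1}\sum_{i\in S}g_i(x)g_i(x'),\qquad R=\sqrt{N+1},\qquad \zeta=\frac{4R}{\sqrt T}.
$$
Let $\hat{\mathcal F}_\ell$ be the set $\mathcal F(\hat k,R,\zeta)$ after $\ell$ tasks. The only parameter is $T$. Test (3) is a convex problem in $N$ variables, and a second-order cone program when $\mathcal X$ is finite.

**Properties of the Meta-learned Hypothesis Space.**

**Theorem 4.1** (Hypothesis space recovery for arbitrary kernels). *Suppose $\gamma_T(k^*)\le T$. For every sequence of tasks in $\mathbb B(k^*)$ with accurate pilots, the following hold.*

*(i) At all times, $N\le15\Gamma_T$, $R\le4\sqrt{\Gamma_T}$ and $\hat k\preceq_{2/T}2k^*$.*

*(ii) We have $f_\ell\in\hat{\mathcal F}_{\ell-1}$ for all but at most $15\Gamma_T$ indices $\ell$.*

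*If the tasks are i.i.d. and Assumption 3.1 holds, then*
$$
\mathbb P(f\notin\hat{\mathcal F}_m)\le\delta+\frac{15\Gamma_T}{m+1}.
$$

The proof is in Appendix B.1. The condition $\gamma_T(k^*)\le T$ is automatic when $B=1$. Since the algorithm never refers to $k^*$, the theorem holds simultaneously for every such kernel whose unit ball contains the tasks. The required number of tasks depends neither on a dictionary size nor on the ambient dimension.

**Matching the Oracle's Constants.** The norm bound of Meta-KeL has leading constant one. We obtain the same feature by reshaping the learned ellipsoid. Fix $\theta\in(0,1]$ and let $m$ be even.

1. Run Meta-Hull with a higher precision $T_1$ on the first $m/2$ tasks, and freeze $S$.
2. For $\ell>m/2$, let $c_\ell$ be the least-norm minimizer in (3) if $g_\ell$ is accepted, and let $c_\ell=0$ otherwise.
3. With $g(x)=(g_i(x))_{i\in S}$ and $k_P(x,x')=g(x)^\top P^{-1}g(x')$, solve
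$$
\min_{\frac\theta3I\preceq P\preceq(N+2)I}\gamma_T(k_P)
\quad\text{subject to}\quad c_\ell^\top Pc_\ell\le1\ \text{ for all }\ell>m/2. \tag{4}
$$

Break ties by least Frobenius norm, and output $\hat k=k_{\hat P}$. If $N=0$, output $\hat k=0$. Problem (4) is convex, although evaluating its objective requires a maximization over inputs.

**Theorem 4.2** (Recovery with leading constant one). *Let the tasks be i.i.d., with pilots of precision $T_1\ge CT\,\Gamma_{T_1}^2/\theta^3$. With probability at least $1-2\delta-C\Gamma_{T_1}^2/m$,*
$$
f\in\mathcal F\big(\hat k,\,1,\,\theta/\sqrt T\big)
\qquad\text{and}\qquad
\gamma_T(\hat k)\le(1+5\theta)\,\gamma_T(k^*)+\theta .
$$

A suitable $T_1$ exists whenever $\gamma_t(k^*)=o(\sqrt t)$. This is the condition under which the oracle's own GP-UCB bound is sublinear.

**The Role of the Beta-min Condition.** In the dictionary model, let $v_j=m^{-1}\sum_\ell\|b_{\ell j}\|^2$. Define $\hat v_j$ in the same way from the pilot coefficients of Proposition 3.2(a). The beta-min condition with constant $c_1$ reads $v_j\ge\eta_j/R_0^2$, where $R_0=\sqrt m/c_1$. It removes the exceptional tasks.

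**Proposition 4.3** (Coverage of the whole ball). *Assume the setting of Proposition 3.2(a) and the beta-min condition. Let $\tilde k=\hat k+\sum_j\hat v_jk_j$, with $\hat k$ from Meta-Hull. With probability at least $1-\delta$,*
$$
\tilde k\preceq_{4/T}4k^*
\qquad\text{and}\qquad
\mathbb B(k^*)\subseteq\mathcal F(\tilde k,R_0,R_0/\sqrt T).
$$

**The Benefit of Many Tasks.** With random inputs, Assumption 3.1 can be dropped. Suppose the offline inputs are i.i.d., independently of the tasks and noise, and that each of $A$ known cells has probability $1/A$. For even $n\ge2$, set
$$
g_\ell(x)=\frac{2A}n\sum_{i\le n/2}y_{\ell,i}\,\mathbf 1\{x_{\ell,i}\text{ is in the cell of }x\},
$$
and define $g'_\ell$ from the other half of the sample. Identify kernels that are constant on cells with $A\times A$ matrices, and let
$$
\hat\Sigma=\frac1{2m}\sum_\ell\big(g_\ell g_\ell'^\top+g_\ell'g_\ell^\top\big),
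\qquad \hat k=\frac{\hat\Sigma}{\delta}+\frac IT .
$$

**Theorem 4.4** (Two samples per task). *Let the tasks be i.i.d., let $\gamma_T(k^*)\le T$, and let $\Gamma\ge\Gamma_T$ be known. Suppose members of $\mathbb B(k^*)$ oscillate by at most $\sqrt{\delta/T}$ on each cell. With $L=\log(2A/\delta)$, assume*
$$
m\ge A^2+L+31\Gamma/\delta,\qquad n\sqrt m\ge CA^3B^2T\sqrt L/\delta .
$$
*Then, with probability at least $1-2\delta$, $\hat k$ is positive semidefinite,*
$$
\hat k\preceq_{5/T}3k^*/\delta,
\qquad\text{and}\qquad
f\in\mathcal F\big(\hat k,16\sqrt\Gamma,20\sqrt{\Gamma/T}\big).
$$

Here $\Gamma$ plays the part of the sparsity bound $s$ in Meta-KeL.

## 5. Sequential Decision-making with Meta-Hull

Given a triple $(\hat k,R,\zeta)$ from Section 4, we use the band $\mu_t(\hat k;x)\pm w_t(x)$, where
$$
w_t(x)=\zeta+\hat\nu_t\,\sigma_t(\hat k;x),\qquad
\hat\nu_t=R+\zeta\sqrt t+\sqrt{\log\det(I+\hat K_t)+2\log(1/\delta)} .
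$$

**Theorem 5.1** (Any-time valid bands that compete with the oracle). *Condition on the meta-data. For every $f\in\mathcal F(\hat k,R,\zeta)$ and every policy, with probability at least $1-\delta$,*
$$
|\mu_t(\hat k;x)-f(x)|\le w_t(x)\qquad\text{for all }t\ge0,\ x\in\mathcal X .
$$
*On the events of Section 4, the following hold for every input sequence, every $t\le T$ and every $x$.*

*(a) For Theorem 4.1,*
$$
w_t(x)\le C\nu_T\big(\sigma_t(k^*;x)+T^{-1/2}\big).
$$

*(b) For Theorem 4.2, $\hat\nu_t\le(1+5\theta)\nu_T$ and $\zeta=\theta/\sqrt T$.*

*(c) For Proposition 4.3, the bound in (a) holds with $\nu_T+R_0$ in place of $\nu_T$.*

*(d) For Theorem 4.4, it holds with $\nu_T(k^*/\delta)+\sqrt\Gamma$ in place of $\nu_T$, and $\sigma_t(k^*/\delta;x)$ in place of $\sigma_t(k^*;x)$.*

If $k^*(x,x)=1$ for all $x$, then $\sigma_t^2(k^*;x)\ge1/(1+t)$. In that case (a) says that the learned band is at most a constant times as wide as the oracle band (1), everywhere.

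Recovering the active base kernels does not give such a comparison. Take $\mathcal X=\{1,2\}$, $k_j(x,x')=\mathbf 1\{x=x'=j\}$ and weights $(1-\eta,\eta)$. On their recovery events, Kassraie et al. (2022) and Schur et al. (2023) give $k_2$ a weight of at least constant order. Their initial band at $x=2$ is then wider than the oracle's by a factor of order at least $\eta^{-1/2}$, however much meta-data is available.

Under their assumptions, band (c) is valid for every $f\in\mathbb B(k^*)$ and can be intersected with theirs. At the cost of a union bound, the resulting band is never wider than theirs and also satisfies the pointwise comparison.

**Case Study: Bayesian Optimization.** Following GP-UCB (Srinivas et al., 2010), choose $x_t$ to maximize $\mu_{t-1}(\hat k;x)+w_{t-1}(x)$. Let $\mathrm{Reg}_T=\sum_{t\le T}(\max f-f(x_t))$. The usual analysis bounds the oracle's regret by
$$
\mathrm{Reg}^*_T=2\max\{\nu_T,B\}\sqrt{2T\Gamma_T}.
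$$

**Corollary 5.2** (Regret). *Condition on the events of Section 4, including membership of $f$ in the learned set. With probability at least $1-\delta$:*

- *for Theorem 4.1, $\mathrm{Reg}_T\le C\,\mathrm{Reg}_T^*$;*
- *for Theorem 4.2, $\mathrm{Reg}_T\le(1+C\theta)\,\mathrm{Reg}_T^*$;*
- *for Theorem 4.4, if $k^*$ has rank $d^*\ge1$ and $\Gamma=1+d^*\log(1+TB^2)$, then $\mathrm{Reg}_T\le CBd^*\log(1+TB^2/\delta)\sqrt T$.*

## 6. Lower Bounds

Our guarantees allow exceptional tasks and an additive term in the width. Both are already necessary at $t=0$.

Fix a class of kernels, and consider a rule that maps i.i.d. meta-data to intervals $\mathcal C(x)$. Both definitions below range over all $k^*$ in the class and all task distributions on $\mathbb B(k^*)$.

- The rule is *valid* if $\mathbb P(f(x)\in\mathcal C(x)\text{ for all }x)\ge1-\delta$.
- The rule has *slack* $\zeta$ if, with probability at least $3/4$, its half-width is at most $\zeta$ at every $x$ with $k^*(x,x)=0$.

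At such inputs the oracle's interval is a single point. For small $\delta$, Meta-Hull has slack $C\nu_T/\sqrt T$.

**Theorem 6.1.** *Let $\delta\le1/16$.*

*(a) Let $\mathcal X=\{1,\dots,4d\}$, and consider the kernels $\mathbf 1\{x=x'\in J\}$ with $|J|=d$. A valid rule with slack below $1/2$ needs $m>d/(64\delta)$, even if it observes the offline tasks exactly.*

*(b) Let $\mathcal X$ be one point, and consider all kernels bounded by one. A valid rule with slack $\zeta$ satisfies*
$$
\zeta\ge\frac1{12\sqrt{n(1+\delta\sqrt m)}} .
$$

In (a), $\Gamma_T$ is of order $d$ when $T$ is a large constant multiple of $d$. If also $d\ge\log(1/\delta)$, Meta-Hull has slack below $1/2$ at such a $T$. Hence the requirement $m\gtrsim\Gamma_T/\delta$ from Theorem 4.1 cannot be improved in general.

For (b), fix a finite domain, take $B=1$ and use singleton cells. Up to logarithms, Proposition 3.2(b) allows $T\asymp n$, and Theorem 4.4 allows $T\asymp\delta n\sqrt m$. So, once $m$ meets the requirements of Theorems 4.1 and 4.4, the optimal slack is $(n(1+\delta\sqrt m))^{-1/2}$ up to logarithmic factors.

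## 7. Conclusion

Confidence bands that compete with the oracle's can be meta-learned without base kernels, sparsity, finite dimension or a minimum signal. The number of tasks needed is governed by the information gain of the unknown kernel. We do not claim optimality for the quadratic number of tasks in Theorem 4.2. Nor do we claim it for the dependence on $A$, or the factor $1/\delta$ multiplying $k^*$, in Theorem 4.4.

---

# Supplementary Material

## A. Details of the Setting

### A.1 Standard Facts

For a kernel $k$, put $\phi(x)=k(x,\cdot)$ and $V_t=\sum_{i\le t}\phi(x_i)\otimes\phi(x_i)$. Then
$$
\sigma_t^2(k;x)=\langle\phi(x),(I+V_t)^{-1}\phi(x)\rangle
=\min_{a\in\mathbb R^t}\Big\{\Big\|\phi(x)-\sum_ia_i\phi(x_i)\Big\|_k^2+\|a\|^2\Big\}. \tag{A.1}
$$
The minimizer is $a=(K_t+I)^{-1}k_t(x)$.

For $\lambda\ge1$, we have $\sigma_t^2(\lambda k;x)\le\lambda\sigma_t^2(k;x)$ and $\gamma_T(\lambda k)\le\lambda\gamma_T(k)$. Every $f\in\mathbb B(k)$ satisfies $f\otimes f\preceq k$, by Cauchy–Schwarz.

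We use the self-normalized inequality of Abbasi-Yadkori (2012, Chapter 3). For a fixed kernel with separable RKHS, predictable inputs and conditionally $1$-sub-Gaussian noise, with probability at least $1-\delta$,
$$
\Big\|(I+V_t)^{-1/2}\sum_{i\le t}\varepsilon_i\phi(x_i)\Big\|_k^2
\le\log\det(I+K_t)+2\log(1/\delta)\qquad\text{for all }t. \tag{A.2}
$$

### A.2 Proof of Proposition 3.2

(a) Fix a task and let $L=\log((m+1)p/\delta)$. For the kernel $k_j/n$, the operator $V_n$ has trace at most one. By (A.2) and a union bound, with probability at least $1-\delta/(m+1)$,
$$
\max_j\|\Phi_{\ell,j}^\top\varepsilon\|^2\le2n(1+2L)=:\lambda^2/4 .
$$

Let $\hat b_\ell$ minimize $\frac12\|y_\ell-\Phi_\ell b\|^2+\lambda\sum_j\|b_j\|$. Put $u=\hat b_\ell-b_\ell$ and $J=\{j:\eta_j>0\}$. Comparing the objective at $\hat b_\ell$ and $b_\ell$ gives
$$
\|\Phi_\ell u\|^2+\lambda\sum_{j\notin J}\|u_j\|\le3\lambda\sum_{j\in J}\|u_j\| .
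$$
Thus (2) applies, and $n\kappa_0^2\|u_J\|^2\le3\lambda\sqrt s\,\|u_J\|$. For $g_\ell=\sum_j\phi_j^\top\hat b_{\ell j}$ we obtain
$$
\|g_\ell-f_\ell\|_\infty\le\sum_j\|u_j\|\le4\sqrt s\,\|u_J\|\le\frac{12\lambda s}{n\kappa_0^2}\le T^{-1/2}. \tag{A.3}
$$

(b) On each cell, let $g_\ell$ be the mean of the observations in that cell. Its bias is at most $T^{-1/2}/2$. A mean of $r$ noise variables exceeds $T^{-1/2}/2$ in absolute value with probability at most $2e^{-r/(8T)}$. A union bound over the cells finishes the proof. ∎

## B. Proofs for Section 4

### B.1 Proof of Theorem 4.1

We first construct a Hilbert norm that controls the supremum norm. It depends on $k^*$ and is used only in the analysis.

**Lemma B.1.** *If $\gamma_T(k^*)\le T$, there are points $z_1,\dots,z_T$ such that every $h$ in the RKHS of $k^*$ satisfies*
$$
\|h\|_\infty^2\le\frac{2\Gamma_T}T\|h\|_\sharp^2,
\qquad\text{where}\quad \|h\|_\sharp^2=\|h\|_{k^*}^2+\sum_{i\le T}h(z_i)^2 .
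$$

*Proof.* Choose each $z_i$ to maximize the posterior variance given $z_1,\dots,z_{i-1}$. Posterior variances decrease, so
$$
T\log\big(1+\max_x\sigma_T^2(k^*;x)\big)
\le\sum_{i\le T}\log\big(1+\sigma_{i-1}^2(k^*;z_i)\big)
=\log\det(I+K_T)\le\gamma_T(k^*).
$$
Since $e^u-1\le2u$ on $[0,1]$, this gives $\max_x\sigma_T^2(k^*;x)\le2\Gamma_T/T$. Finally, $\|h\|_\sharp^2=\langle h,(I+V_T)h\rangle$, so (A.1) and Cauchy–Schwarz give $|h(x)|\le\sigma_T(k^*;x)\|h\|_\sharp$. ∎

**Lemma B.2** (Few tasks are new). *Let $\gamma_T(k^*)\le T$. Suppose $h_1,\dots,h_N\in\mathbb B(k^*)$ satisfy*
$$
\Big\|h_r-\sum_{i<r}c_ih_i\Big\|_\infty^2\ge\frac rT
\qquad\text{for all } r\le N \text{ and } \|c\|\le1 .
$$
*Then $N\le15\Gamma_T$.*

*Proof.* Let $G_r$ be the Gram matrix of $h_1,\dots,h_r$ in the $\sharp$ inner product. Put $D_r=\det(I+G_r/3)$ and $D_0=1$.

*Lower bound on $D_N$.* The variational formula for a Schur complement gives
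$$
\frac{D_r}{D_{r-1}}=1+\min_c\Big\{\|c\|^2+\frac13\Big\|h_r-\sum_{i<r}c_ih_i\Big\|_\sharp^2\Big\}.
$$
If $\|c\|>1$, the braces exceed one. If $\|c\|\le1$, the hypothesis and Lemma B.1 show that they are at least $r/(6\Gamma_T)$. Hence the determinant at least doubles at every $r\ge6\Gamma_T$, and
$$
\log D_N\ge(N-6\Gamma_T)\log2 .
$$

*Upper bound on $D_N$.* Work in the finite-dimensional span of the $h_i$ and the $\phi(z_i)$, with the $k^*$ inner product. Put $W=I+V_T$ and $M=\frac13\sum_ih_i\otimes h_i$. Since $I\preceq W$,
$$
D_N=\det(I+W^{1/2}MW^{1/2})\le\det(W+W^{1/2}MW^{1/2})=\det W\,\det(I+M).
$$
Therefore $\log D_N\le\gamma_T(k^*)+\operatorname{tr}M\le\Gamma_T+N/3$.

Combining the two bounds yields
$$
N\le\frac{1+6\log2}{\log2-1/3}\,\Gamma_T\le15\Gamma_T .\qquad∎
$$

*Proof of Theorem 4.1.* Let $h_r$ be the true task behind the $r$-th stored pilot. Replacing pilots by true tasks changes the norm in (3) by at most
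$$
(1+\sqrt{r-1})/\sqrt T\le2\sqrt{r/T}.
$$
Since that pilot was not accepted, the $h_r$ satisfy the hypothesis of Lemma B.2. So $N\le15\Gamma_T$ and $R\le4\sqrt{\Gamma_T}$.

Write $g_i=f_i+e_i$. Then $g_i\otimes g_i\preceq2k^*+2e_i\otimes e_i$, and the last term is bounded by $2/T$. Averaging proves (i).

The ball of radius $R$ for $\hat k$ is exactly $\{\sum_{i\in S}c_ig_i:\|c\|\le1\}$. If $g_\ell$ is accepted, then $f_\ell$ is within $(3R+1)/\sqrt T\le\zeta$ of this ball. Every task with $f_\ell\notin\hat{\mathcal F}_{\ell-1}$ is therefore stored, which proves (ii).

For i.i.d. tasks, regard $f$ as task $m+1$ and give it a hypothetical pilot. The sets $\hat{\mathcal F}_\ell$ increase with $\ell$. So, for each $\ell\le m+1$,
$$
\mathbb P(f\notin\hat{\mathcal F}_m)\le\mathbb P(f\notin\hat{\mathcal F}_{\ell-1})=\mathbb P(f_\ell\notin\hat{\mathcal F}_{\ell-1}).
$$
Average over $\ell$. With probability at least $1-\delta$ all pilots are accurate, and then there are at most $15\Gamma_T$ misses. There are never more than $m+1$. The stated bound follows. ∎

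### B.2 Proof of Theorem 4.2

The hypothesis implies $\gamma_{T_1}(k^*)\le T_1$. Write $\bar\Gamma=\Gamma_{T_1}$. Give $f$ a hypothetical pilot $g_{m+1}$, with coefficient vector $c_{m+1}$ defined as in step 2. With probability at least $1-\delta$, all $m+1$ pilots are accurate. On that event, $N\le15\bar\Gamma$ and
$$
\zeta_1:=4\sqrt{(N+1)/T_1}\le\theta/\sqrt T .
$$
If $N=0$, only the acceptance bound below is needed.

*Convexity.* For any matrix $Z$,
$$
\log\det(I+ZP^{-1}Z^\top)=-\log\det\big(I-Z(P+Z^\top Z)^{-1}Z^\top\big).
$$
The matrix on the right is operator concave in $P$, and $-\log\det$ is convex and decreasing. So the left side is convex in $P\succ0$, as in Diggavi and Cover (2001). Taking the supremum over inputs shows that $\gamma_T(k_P)$ is finite and convex, hence continuous.

The matrix $\theta I/3$ is feasible in (4). The solution therefore exists, and the tie-breaking rule makes it unique.

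*Coverage.* The acceptance regions in (3) increase with $S$. The averaging argument of Appendix B.1 thus shows that $g_{m+1}$ is accepted with probability at least $1-\delta-30\bar\Gamma/m$.

Condition on the first half of the tasks, and let $P^+$ solve (4) with the constraint for $c_{m+1}$ included. Let $\mathcal Q$ be the set of matrices in the domain of (4) that are strictly better than $P^+$, first in objective and then in Frobenius norm. This set is convex, and it is disjoint from the intersection of the constraint half-spaces.

All these half-spaces contain $0$. By Helly's theorem in dimension $D=N(N+1)/2$, at most $D$ of them already exclude $\mathcal Q$. Deleting any other constraint leaves the solution unchanged. Hence at most $D$ constraints are violated by their leave-one-out solution. By symmetry,
$$
\mathbb P\big(c_{m+1}^\top\hat Pc_{m+1}>1\ \big|\ \text{first half}\big)\le\frac{D}{m/2+1}.
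$$

Suppose $g_{m+1}$ is accurate and accepted, and its constraint holds. Then $h=c_{m+1}^\top g$ has $\|h\|_{\hat k}\le1$ and $\|f-h\|_\infty\le\zeta_1$. The total failure probability, including that of any inaccurate pilot, is at most $2\delta+C\bar\Gamma^2/m$.

*Information gain.* We construct a good feasible matrix when all pilots are accurate. Put $Gc=\sum_{i\in S}c_ig_i$ and $Hc=\sum_{i\in S}c_if_i$, so that
$$
\|Hc\|_{k^*}\le\sqrt N\|c\|,\qquad \|Gc-Hc\|_\infty\le\zeta_1\|c\| .
$$
Take the points $z_1,\dots,z_{T_1}$ of Lemma B.1, and let $\|u\|_z^2=T_1^{-1}\sum_iu(z_i)^2$. Define the quadratic form
$$
c^\top Qc=\theta\|c\|^2+\min_h\Big\{\|h\|_{k^*}^2+\frac\theta{\zeta_1^2}\|Gc-h\|_z^2\Big\}.
$$
Its minimizer $h_c$ is linear in $c$.

Choosing $h=Hc$ shows that $\theta I\preceq Q\preceq(N+2)I$. For an accepted task, choosing $h=f_\ell$ gives $c_\ell^\top Qc_\ell\le1+2\theta$. Thus $P^*=Q/(1+2\theta)$ is feasible.

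Now let $c^\top Qc\le1$. Then
$$
\|c\|^2\le1/\theta,\qquad \|h_c\|_{k^*}\le1,\qquad \|Gc-h_c\|_z^2\le\zeta_1^2/\theta .
$$
It follows that
$$
\|Hc-h_c\|_\sharp^2\le\frac{2N}\theta+2+\frac{4T_1\zeta_1^2}\theta\le\frac{C\bar\Gamma}\theta .
$$
Apply Lemma B.1 and add the bound on $Gc-Hc$. The residual $r_c=Gc-h_c$ then satisfies
$$
\|r_c\|_\infty^2\le\frac{C\bar\Gamma^2}{\theta T_1}\le\frac{\theta^2}{6T},
$$
provided the constant in the hypothesis is large enough.

Let $c^1,\dots,c^N$ be a $Q$-orthonormal basis. Then
$$
k_Q=\sum_iGc^i\otimes Gc^i\preceq(1+\theta)\sum_ih_{c^i}\otimes h_{c^i}+\frac2\theta\sum_ir_{c^i}\otimes r_{c^i}.
$$
The first sum is $\preceq k^*$, because $c\mapsto h_c$ is a contraction from the $Q$-norm to the $k^*$-norm. The diagonal of the second sum at $x$ equals $\sup_{c^\top Qc\le1}r_c(x)^2\le\theta^2/(6T)$.

For positive semidefinite matrices, $\log\det(I+K+K')\le\log\det(I+K)+\operatorname{tr}K'$. Since $k_{P^*}=(1+2\theta)k_Q$, we conclude that
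$$
\gamma_T(\hat k)\le\gamma_T(k_{P^*})\le(1+2\theta)\big((1+\theta)\gamma_T(k^*)+\theta/3\big)\le(1+5\theta)\gamma_T(k^*)+\theta .\qquad∎
$$

### B.3 Proof of Proposition 4.3

Work on the event that (A.3) holds for every task. The triangle inequality gives
$$
\sum_j(\sqrt{\hat v_j}-\sqrt{v_j})^2\le\frac1m\sum_{\ell,j}\|\hat b_{\ell j}-b_{\ell j}\|^2\le\frac1T .
$$
Since $v_j\le\eta_j$, we obtain $\sum_j\hat v_jk_j\preceq_{2/T}2k^*$. Accuracy of the pilots also gives $\hat k\preceq_{2/T}2k^*$, as in Appendix B.1. Adding the two proves the first claim.

By the beta-min condition, every $f\in\mathbb B(k^*)$ can be written as $f=\sum_j\sqrt{v_j}\,\phi_j^\top u_j$ with $\sum_j\|u_j\|^2\le R_0^2$. Let $h=\sum_j\sqrt{\hat v_j}\,\phi_j^\top u_j$. Then $\|h\|_{\tilde k}\le R_0$, and Cauchy–Schwarz gives $\|f-h\|_\infty\le R_0/\sqrt T$. ∎

### B.4 Proof of Theorem 4.4

*Estimating the second moment.* Condition on the tasks. Let $\bar f_\ell$ be the cellwise average of $f_\ell$. Let $F$ be the $m\times A$ matrix with rows $\bar f_\ell$, and put $\bar\Sigma=F^\top F/m$.

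Write $g_\ell=\bar f_\ell+\xi_\ell$ and $g'_\ell=\bar f_\ell+\xi'_\ell$. These $2m$ error vectors are independent and centered. Their coordinates have sub-Gaussian norm at most $v=CAB/\sqrt n$.

Let $\Xi$ have rows $\xi_\ell+\xi'_\ell$. Let $\Pi$ project onto the column space of $F$, which has dimension at most $A$. Then
$$
\hat\Sigma=\bar\Sigma+\frac{F^\top\Pi\Xi+\Xi^\top\Pi F}{2m}+E_0,
$$
where $E_0$ is the symmetrization of $m^{-1}\sum_\ell\xi_\ell\xi_\ell'^\top$. With $E_1=\Xi^\top\Pi\Xi/(2m)$, it follows that
$$
\tfrac12\bar\Sigma+E_0-E_1\preceq\hat\Sigma\preceq\tfrac32\bar\Sigma+E_0+E_1 .
$$

Apply Bernstein's inequality to the entries of $E_0$, and the Hanson–Wright inequality to the diagonal of the positive semidefinite matrix $E_1$ (Vershynin, 2018, Theorems 2.8.1 and 6.2.1). Since $m\ge L$, with probability at least $1-\delta$,
$$
\max|E_0|\le Cv^2\sqrt{L/m},\qquad \max|E_1|\le Cv^2(A+L)/m .
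$$
By the conditions on $m$ and $n$, the entries of $E_0\pm E_1$ are at most $\delta/(AT)$. Their operator norms are then at most $\delta/T$. Therefore
$$
\bar\Sigma\preceq2\delta\hat k,\qquad \hat k\preceq_{2/T}\frac3{2\delta}\bar\Sigma .
$$
In particular $\hat k$ is positive semidefinite. The oscillation bound gives $\bar\Sigma\preceq_{2\delta/T}2k^*$, so $\hat k\preceq_{5/T}3k^*/\delta$.

*Coverage.* Let $M=\lceil30\Gamma/\delta\rceil$, and form $\lfloor m/M\rfloor\ge m/(2M)$ disjoint batches of $M$ tasks. For the analysis only, run Meta-Hull on the exact tasks of each batch.

By the proof of Theorem 4.1 with exact pilots, each run misses $f$ with probability at most $\delta/2$. By Markov's inequality, with probability at least $1-\delta$, at least $m/(4M)$ runs cover $f$.

Each covering run represents $f$ with at most $15\Gamma$ coefficients, of Euclidean norm at most one. Different runs use disjoint tasks. Averaging these representations gives $c\in\mathbb R^m$ with
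$$
\Big\|f-\sum_\ell c_\ell f_\ell\Big\|_\infty\le16\sqrt{\Gamma/T},\qquad
\|c\|^2\le\frac{4M}m,\qquad \|c\|_1\le4\sqrt\Gamma .
$$
Set $h=\sum_\ell c_\ell\bar f_\ell$. Then $\|f-h\|_\infty\le20\sqrt{\Gamma/T}$, and
$$
\|h\|_{\hat k}^2\le2\delta\|h\|_{\bar\Sigma}^2\le2\delta m\|c\|^2\le8\delta M\le256\Gamma .\qquad∎
$$

## C. Proofs for Section 5

**Lemma C.1** (Comparison of kernels). *Let $k$ and $k'$ be kernels with $k\preceq_{\alpha/T}k'$. For every input sequence and every $t\le T$,*
$$
\sigma_t^2(k;x)\le(1+2\alpha)\sigma_t^2(k';x)+\frac{2\alpha}T,
\qquad
\gamma_T(k)\le(1+\alpha)\gamma_T(k')+\alpha .
$$

*Proof.* Let $a$ be the minimizer in (A.1) for $k'$. It satisfies $\|a\|_1\le\sqrt t\,\sigma_t(k';x)$. Using the same $a$ for $k$ gives
$$
\sigma_t^2(k;x)\le\sigma_t^2(k';x)+\frac\alpha T(1+\|a\|_1)^2 ,
$$
which proves the first claim.

On any $T$ inputs, $K\preceq K'+E$ with $\operatorname{tr}E\le\alpha$ and $\|E\|_{\rm op}\le\alpha$. Put $U=K'(I+K')^{-1}\succeq0$, and note that $\operatorname{tr}U\le\log\det(I+K')$. By concavity of $\log\det$,
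$$
\log\det(I+K)-\log\det(I+K')\le\operatorname{tr}\big((I-U)E\big)\le\alpha+\alpha\operatorname{tr}U .
$$
This proves the second claim. ∎

*Proof of Theorem 5.1.* Write $f=h+e$ with $\|h\|_{\hat k}\le R$ and $\|e\|_\infty\le\zeta$. Let $a$ be the minimizer in (A.1) for $\hat k$, and abbreviate $\hat\sigma=\sigma_t(\hat k;x)$. Then
$$
\mu_t(\hat k;x)-f(x)=\Big(\sum_ia_ih(x_i)-h(x)\Big)+\Big(\sum_ia_ie(x_i)-e(x)\Big)+\sum_ia_i\varepsilon_i .
$$
By (A.1), the first two terms are bounded in absolute value by $R\hat\sigma$ and $\zeta+\zeta\sqrt t\,\hat\sigma$. The third equals $\langle\phi(x),(I+V_t)^{-1}\sum_i\varepsilon_i\phi(x_i)\rangle$. On the event (A.2), its absolute value is at most
$$
\hat\sigma\sqrt{\log\det(I+\hat K_t)+2\log(1/\delta)} .
$$
This proves validity.

For (a), Theorem 4.1 and Lemma C.1 give
$$
\hat\sigma^2\le10\,\sigma_t^2(k^*;x)+4/T,\qquad \gamma_T(\hat k)\le6\gamma_T(k^*)+2 .
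$$
Also, $R$ and $\zeta\sqrt T$ are at most $16\sqrt{\Gamma_T}\le16\nu_T$. Substituting into $w_t(x)$ proves (a).

Parts (c) and (d) follow in the same way, using Lemma C.1 with $(k',\alpha)=(4k^*,4)$ and $(k',\alpha)=(3k^*/\delta,5)$.

For (b), since $2\log(1/\delta)\ge1$,
$$
\hat\nu_t\le1+\theta+\sqrt{(1+5\theta)\gamma_T(k^*)+\theta+2\log(1/\delta)}\le(1+5\theta)\nu_T .\qquad∎
$$

*Proof of Corollary 5.2.* Let $\bar\nu=\max_{t\le T}\hat\nu_t$. When the band is valid, optimism and $|f|\le B$ give
$$
\max f-f(x_t)\le2\zeta+2\max\{\bar\nu,B\}\min\{1,\sigma_{t-1}(\hat k;x_t)\}.
$$
Moreover,
$$
\sum_{t\le T}\min\{1,\sigma_{t-1}^2(\hat k;x_t)\}\le2\sum_{t\le T}\log\big(1+\sigma_{t-1}^2(\hat k;x_t)\big)\le2\gamma_T(\hat k).
$$
By Cauchy–Schwarz,
$$
\mathrm{Reg}_T\le2\zeta T+2\max\{\bar\nu,B\}\sqrt{2T\gamma_T(\hat k)} .
$$
Now insert the bounds on $\zeta$, $\bar\nu$ and $\gamma_T(\hat k)$ from the preceding proof and Theorem 4.2. For the last claim, use $\gamma_T(\lambda k^*)\le d^*\log(1+\lambda TB^2)$. ∎

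## D. Proofs for Section 6

*Proof of Theorem 6.1(a).* We adapt the rare-points argument of Ehrenfeucht et al. (1989). Draw $J$ uniformly at random. Each task is zero with probability $1-8\delta$, and otherwise is the indicator of a uniform point of $J$.

Suppose $m\le d/(64\delta)$. Let $U$ be the set of points whose indicators occur among the offline tasks. Then $\mathbb E|U|\le d/8$, so $|U|\le d/2$ with probability at least $3/4$.

Let $G$ be the set of points whose indicators the band covers. If $|G|\ge2$, the interval at each point of $G$ contains both $0$ and $1$. On the slack event this forces $G\subseteq J$. Thus $|G|\le d$ with probability at least $3/4$, and both size bounds hold with probability at least $1/2$.

Condition on the offline tasks, their data and the rule's randomness, and suppose both size bounds hold. The set $J\setminus U$ is a uniform subset of $\mathcal X\setminus U$ of size $d-|U|$. So, for each $j\notin U$, the new task is the indicator of $j$ with probability
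$$
\frac{8\delta}d\cdot\frac{d-|U|}{4d-|U|}\ge\frac\delta d .
$$
At least $5d/2$ points lie outside $U\cup G$. The probability of a miss, averaged over $J$, is therefore at least $5\delta/4$. This contradicts validity. ∎

*Proof of Theorem 6.1(b).* Set $a^2=1/(32n(1+\delta\sqrt m))$, and consider two instances.

- In instance 0, $k^*=0$ and every task is zero.
- In instance 1, $k^*=a^2$. A task equals each of $\pm a$ with probability $4\delta$, and is zero otherwise.

The noise is standard Gaussian in both. For one task, the chi-square divergence of instance 1 from instance 0 is
$$
(8\delta)^2(\cosh(na^2)-1)\le64\delta^2(na^2)^2 .
$$
The Kullback–Leibler divergence between the two laws of the meta-data is thus at most $1/16$. By Pinsker's inequality, their total variation distance is below $0.18$.

Suppose $\zeta<a/2$. In instance 0, with probability at least $3/4-\delta$, the interval contains $0$ and has length below $a$. It then excludes both $\pm a$. In instance 1 the same event has probability at least $3/4-1/16-0.18>1/2$.

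The new task is therefore missed with probability greater than $4\delta$, which contradicts validity. Hence $\zeta\ge a/2$, and the claim follows. ∎
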